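# Crush Optimism Twice: The Burn-in Cost of Asymptotic Optimality in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The best asymptotic regret on a structured bandit instance $f$ is $c(f)\ln n$, where $c(f)$ is the value of the Graves–Lai linear program. At finite horizons the additive term beside it, the *burn-in*, can dominate, and its optimal size has been unknown. We determine the optimal burn-in for every finite hypothesis class, under Gaussian rewards or arbitrary feedback with bounded likelihood ratios. It is governed by two further linear programs. One refutes hypotheses that promise a higher reward, and the other refutes hypotheses that promise a lower Graves–Lai constant. For a slack $\epsilon$ on the leading constant, our bounds match up to logarithmic factors, powers and a constant rescaling of $\epsilon$, and an additive $\max_f c(f)+1/\Delta$, where $\Delta$ is the minimum gap.

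One anytime algorithm attains the upper bound for all $\epsilon$ simultaneously. It is exactly asymptotically optimal and has bounded regret whenever $c(f)=0$. At every horizon, its regret is within logarithmic factors of the minimax regret plus $\sqrt n$. Finally, efficient learners cannot dispense with the additive terms: even for an explicit table of Gaussian means, the optimal burn-in and the minimax regret are NP-hard to approximate within almost polynomial factors.

## 1 Introduction

In a structured bandit problem, the learner knows a class $\mathcal F$ of hypotheses, each specifying the outcome distribution of every arm. If $f$ is true and $f(a)$ is the mean reward of arm $a$, pulling arms $a_1,\dots,a_n$ incurs the expected regret
$$R_n(f)=\mathbb E_f\sum_{t=1}^n\Big(\max_a f(a)-f(a_t)\Big).$$
The leading term is understood. Every uniformly good policy has $R_n(f)\ge(1-o(1))\,c(f)\ln n$, and this is attainable [1, 12].

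The remaining terms are less well understood. Jun and Zhang [13] showed that they can be exponentially larger than necessary, and that even an oracle following the optimal allocation can have linear worst-case regret. Their algorithm CROP is asymptotically optimal up to a constant factor for finite classes. They asked for the optimal lower-order terms, and for asymptotic optimality together with a worst-case guarantee.

Wagenmaker and Foster [16] later obtained regret $(1+\epsilon)c(f)\ln n$ plus terms controlled by their Allocation-Estimation Coefficient. Their lower bounds address the related task of learning an allocation and do not give a matching bound on regret.

We study the optimal burn-in
$$b^*(\epsilon)=\sup_{n\ge1}\ \inf_{\text{policies}}\ \max_{f\in\mathcal F}\big\{R_n(f)-(1+\epsilon)c(f)\ln n\big\}.$$
The competing policies may know $n$ and $\epsilon$ and have unlimited computation. *Which property of $\mathcal F$ determines $b^*(\epsilon)$, and can an efficient anytime algorithm attain it?*

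We define two coefficients $c_1$ and $c_2(\epsilon)$ in Section 2. With $\omega=\max_f c(f)+1/\Delta$, we prove
$$b^*(C\epsilon)\ \lesssim\ c_1+c_2(\epsilon)+\omega\ \lesssim\ b^*(\epsilon/2)+\omega. \tag{1}$$
Here $\lesssim$ hides logarithms and powers of $1/\epsilon$, but no dependence on the number of arms.

Section 3 presents the algorithm, CRAMP (CRush optimism About Means and Prices). Section 4 states its guarantees, including the worst-case one. Section 5 gives the matching lower bound and the computational obstruction to dropping $\omega$. Further related work and all proofs are in the appendix.

## 2 Problem definition and preliminaries

There are $K$ arms and $N=|\mathcal F|<\infty$ hypotheses. Under $f$, arm $a$ returns an independent outcome with density $p_f(\cdot\mid a)$. The outcome includes a reward of mean $f(a)\in[0,1]$. Write $a^*(f)$ for the best arm, $\mu^*(f)$ for its mean, and $\Delta_a(f)=\mu^*(f)-f(a)$. The minimax regret is $R_n^*=\inf_{\text{policies}}\max_f R_n(f)$.

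**Assumption 1.** Every hypothesis has a unique best arm, not all share the same one, and one of the following holds.

- **(G)** The outcome is a Gaussian reward of variance one. Set $\kappa=1$.
- **(B)** Rewards lie in $[0,1]$, side observations are arbitrary, and $|\ln(p_f/p_g)|\le V$ for all $f,g\in\mathcal F$. Set $\kappa=V+2$.

Case (B) covers contextual bandits and episodic reinforcement learning, with policies as arms, whenever the ratio bound holds. Throughout, $C$ denotes a constant depending only on $\kappa$.

For $\mathcal G\subseteq\mathcal F$, let $\operatorname{co}\mathcal G$ be the set of weighted averages of its members. We average means in case (G) and densities in case (B). Let $d_a(u,v)$ be the KL divergence between $p_u(\cdot\mid a)$ and $p_v(\cdot\mid a)$. For an allocation $w\in[0,\infty)^K$, set
$$|w|=\sum_a w_a,\qquad \Delta_w(u)=\sum_a w_a\Delta_a(u),\qquad D_w(u,v)=\sum_a w_a d_a(u,v).$$
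The vector of pull counts after round $t$ is $T(t)$, and $e_a$ is a coordinate vector.

**Equivalent and competing hypotheses.** Following [13], call two hypotheses *equivalent* if they have the same best arm and the same outcome law on it. For an equivalence class $\mathcal E$, the *competing* set $\mathcal C(\mathcal E)$ consists of the hypotheses that have this same law on that arm but a different best arm.

Let $\Delta$ be the smallest positive gap $\Delta_a(f)$ in $\mathcal F$. Let $\Lambda$ be the minimum of $1$ and all positive values of $d_{a^*(f)}(f,g)$ for $f,g\in\mathcal F$. Put $M=N/(\Delta\Lambda)$. Our bounds involve $M$ only through its logarithm.

**Three linear programs.** The cost of refuting a set $\mathcal G$ under a reference model $h$, with a surcharge $x$ per pull, is
$$\Phi(h,\mathcal G,x)=\min_{w\ge0}\big\{\Delta_w(h)+x|w|:\ D_w(h,g)\ge1\ \text{ for all } g\in\mathcal G\big\}.$$
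For $h\in\operatorname{co}\mathcal E$, define the *price* $c(h)=\Phi(h,\mathcal C(\mathcal E),0)$, with minimizer $\gamma(h)$. For $h\in\mathcal F$ this is the Graves–Lai constant. The other two programs are
$$
\begin{aligned}
\psi_1(h,x)&=\Phi\big(h,\ \{f\in\mathcal F:\mu^*(f)\ge\mu^*(h)+x\},\ x\big), && h\in\operatorname{co}\mathcal F,\\
\psi_2(h,\epsilon)&=\Phi\big(h,\ \{f\in\mathcal E:(1+\epsilon)c(f)<c(h)\},\ 0\big), && h\in\operatorname{co}\mathcal E.
\end{aligned}
$$
Their minimizers are $w_1(h,x)$ and $w_2(h,\epsilon)$. We call the hypotheses refuted by $\psi_2$ *$\epsilon$-cheap*. We take $\gamma$ and $w_2$ to vanish on the best arm of $\mathcal E$, which contributes nothing to their constraints. Finally,
$$c_1=\sup_{h\in\operatorname{co}\mathcal F,\ \Delta/4\le x\le1}\psi_1(h,x),\qquad c_2(\epsilon)=\max_{\mathcal E}\sup_{h\in\operatorname{co}\mathcal E}\psi_2(h,\epsilon).$$
Appendix B shows that $c_2(\epsilon)<\infty$ and
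$$c(h)\le 2N/\Delta,\qquad \psi_1(h,x)\le2N/x. \tag{2}$$

## 3 Crush Optimism About Means and Prices (CRAMP)

The algorithm has two phases. Let $L_t(f)$ be the negative log-likelihood of the outcomes observed *in the current phase* before round $t$. Let $h_t^{\mathcal G}$ be the average of $\mathcal G$ with weights proportional to $\exp(-L_t(f)/(4\kappa))$. To *play* $w$ means to draw one arm from $w/|w|$.

**Algorithm 1 (CRAMP).**

*Phase I.* For $t\le n_0=\lceil M^{11}\rceil$:

1. Set $h=h_t^{\mathcal F}$ and choose $\hat a\in\arg\max_a h(a)$.
2. Let $\tilde f_t$ maximize $\mu^*$ over $\mathcal F_t=\{f:L_t(f)-\min_g L_t(g)\le\ln(Nt^2)\}$. Set $x=(\mu^*(\tilde f_t)-\mu^*(h))/2$.
3. **(Greedy)** If $x\le\Delta/4$ or $tx\le\psi_1(h,x)+1/x$, pull $\hat a$.
4. **(Crush)** Otherwise play $w=w_1(h,x)+(2/x^2)e_{\hat a}$.

Among the hypotheses whose best arm is the most pulled arm of Phase I, take one of least loss. Let $\hat{\mathcal E}$ be its class, or any class if there is no such hypothesis. Set a counter $Y_{\mathcal E}=1$ for every class.

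*Phase II.* For $t>n_0$:

5. Let $\hat f$ minimize $L_t(f)+9\ln M\cdot\mathbf 1\{f\notin\hat{\mathcal E}\}$. Let $\mathcal E$ be its class and $a^\circ$ its best arm.
6. **(Exploit)** If $L_t(g)-L_t(\hat f)\ge\beta_t:=\ln(Nt\ln^2t)$ for all $g$ with $a^*(g)\ne a^\circ$, pull $a^\circ$.
7. **(Verify)** Otherwise set $h=h_t^{\mathcal E}$ and $\psi^{(j)}=\psi_2(h,2^{-j})$, and play
$$w=\gamma(h)+\frac{e_{a^\circ}}{\Lambda}+c(h)\sum_{1\le j\le\log_2t}\frac{w_2(h,2^{-j})}{2^j\psi^{(j)}+\sqrt{\psi^{(j)}Y_{\mathcal E}}}, \tag{3}$$
omitting terms with $\psi^{(j)}=0$. Increase $Y_{\mathcal E}$ by $c(h)/|w|$.

A round solves $O(1+\ln t)$ linear programs with $K$ variables and at most $N$ constraints. The algorithm needs none of $n$, $\epsilon$, $c_1$ and $c_2$.

**Greedy and Crush.** Phase I refutes hypotheses that promise a higher reward, but only when doing so costs less than the reward at stake. This comparison gives the worst-case guarantee. The length $n_0$ enters the burn-in only through its logarithm.

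**Why prices?** Suppose $f$ is true and we play $\gamma(h)$. If these pulls distinguish $h$ from $f$, the estimator learns, and its total error is only $O(\ln N)$. If they do not, they refute the competitors of $f$ at a price close to $c(h)$. This is acceptable unless $c(f)$ is noticeably lower.

Thus the learner need not identify $f$ or its optimal allocation. It only needs to check whether a lower price is available. The last term of (3) performs this check at every precision, using a fraction of the exploration budget that vanishes as the budget grows.

## 4 Analysis

**Theorem 1.** *For all $f\in\mathcal F$, $n\ge1$ and $\epsilon\in(0,1/2]$, CRAMP satisfies*
$$R_n(f)\le(1+C\epsilon)\,c(f)\ln n+\frac{C\ln^2(M/\epsilon)}{\epsilon}\Big(c_1+c_2(\epsilon)+c(f)+\frac1\Delta\Big) \tag{4}$$
*and*
$$R_n(f)\le C\ln^2(Nn)\,\big(R_n^*+\sqrt n\big). \tag{5}$$
*In particular, $\limsup_n R_n(f)/\ln n\le c(f)$, and the regret is bounded when $c(f)=0$.*

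The proof is in Appendix C. Its main step shows that, in a Verify round, any excess of the price $c(h)$ over $(1+2\epsilon)c(f)$ can be charged to the estimator's error in that round.

**Example: a hidden informative arm.** We adapt an example from [16]. Rewards are Gaussian, and one arm always has mean $1/2$. There are also nine risky arms and $Q\ge2$ auxiliary arms, with default mean $1/4$. Hypothesis $f_q$ lowers auxiliary arm $q$ to $0$. Hypothesis $g_i$ raises risky arm $i$ to $3/4$.

Under $f_q$, the $g_i$ can be refuted at price $16$ through auxiliary arm $q$, or at price $18$ through the risky arms. Hence $c(f_q)=16$ and $c_2(\epsilon)=0$ for $\epsilon\ge1/8$. Both $c_1$ and $\omega$ are $O(1)$.

The uniform average $h$ of the $f_q$ has price $18$, and $\sum_q d_a(h,f_q)\le1/32$ on every arm. Hence $c_2(\epsilon)\ge8Q$ for $\epsilon<1/8$.

CRAMP therefore has regret $O(\ln n+\ln^2Q)$ at all horizons, and it eventually attains the constant $16$. CROP's bound is at least linear in $Q$ at every horizon. By the next theorem, a burn-in of order $Q$ is unavoidable for every fixed slack below $1/16$.

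## 5 Lower bound: Necessity of the two programs

**Theorem 2.** *For every class satisfying Assumption 1 and every $\epsilon\in(0,1/2]$,*
$$c_1+c_2(\epsilon)\le C\epsilon^{-2}\,b^*(\epsilon/2)+C\epsilon^{-3}\ln(M/\epsilon)\,\omega .$$

To prove this, we run an arbitrary policy on the reference model $h$, which need not belong to $\mathcal F$. Its guarantees under the competing hypotheses force it to spend about $c(h)\ln n$. Under a cheap hypothesis it cannot afford that much. Its pulls must therefore distinguish $h$ from every cheap hypothesis, and they give a feasible solution of $\psi_2$. Appendix D has the details.

Theorems 1 and 2 imply (1) and the following comparison with all policies.

**Corollary 3.** *For all $f$, $n$ and $\epsilon\in(0,1/4]$, CRAMP satisfies*
$$R_n(f)\le(1+C\epsilon)\,c(f)\ln n+C\epsilon^{-4}\ln^3(M/\epsilon)\,\big(b^*(\epsilon)+\omega\big).$$

The term $\max_f c(f)$ in $\omega$ is the natural unit of burn-in, since doubling $n$ changes the leading term by that order. The term $1/\Delta$, like $\sqrt n$ in (5), cannot be dropped for a computational reason.

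**Theorem 4.** *Fix $\delta\in(0,1)$. Consider Gaussian classes given as explicit tables of means, with $c(f)=0$ for all $f$ and with $M$ polynomial in the size of the table.*

1. *It is NP-hard to approximate $b^*(\epsilon)$ within a factor $2^{(\ln M)^{1-\delta}}$. The same holds for $R_n^*$ at a polynomial horizon.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner using polynomial time per round guarantees $R_n(f)\le2^{(\ln M)^{1-\delta}}b^*(\epsilon)$ for all such classes, all $f$ and all $n$.*

## 6 Discussion

**What remains between the bounds.** We have not found the best powers of $\epsilon$ and $\ln M$, and the two sides of (1) use slacks that differ by a constant factor. The characterization is informative when the burn-in exceeds $\omega$. When $1/\Delta$ dominates, as in the cheating code of [13] with a very small gap, CROP's bound can be smaller than (4). Theorem 4 rules out a generally efficient near-optimal solution in that regime, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

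**Beyond finite classes.** The three programs make sense for infinite classes, but our proofs use finiteness. The benchmark $b^*$ is also uniform over the class. We leave infinite classes and instance-dependent burn-in open.

# Appendix

## A Related work

**Worst-case regret bounds.** Charging regret to the error of an online estimator is the principle of [10]. The decision-estimation coefficient gives general minimax bounds [9–11], and its lower bounds also run a policy on a reference model outside the class. Our $c_1$ is a linear-programming relative of that coefficient. The new content of (5) is that it holds together with (4). For linear bandits, worst-case and asymptotic guarantees were combined in [14, 15].

**Instance-dependent regret bounds.** Asymptotically optimal algorithms for general structures include [5, 6, 8]. The closest work is [16], which also treats infinite classes. From it we take the combination of a likelihood test with online estimation. Refuting optimistic hypotheses through informative arms is the idea of [13], and our estimator is the tempered posterior analyzed in [17]. To our knowledge, the price program $\psi_2$ and the regret lower bound that matches it are new.

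**Computational hardness.** Brukhim et al. [2] prove hardness for succinctly described classes with exponentially many arms. Theorem 4 allows time polynomial in the entire table.

## B Details of the arguments

**Lemma 5.** *For $u,v,g\in\operatorname{co}\mathcal F$, the following hold.*

- **(a)** $(u(a)-v(a))^2/2\le d_a(u,v)\le\kappa$, *and $d_a(u,\cdot)$ is convex.*
- **(b)** $\big|\sqrt{D_w(u,g)}-\sqrt{D_w(v,g)}\big|\le\sqrt{\kappa D_w(u,v)}$. *In particular, $D_w(v,u)\le\kappa D_w(u,v)$.*
- **(c)** $\mathbb E_u[(p_v/p_u)^\rho\mid a]\le\exp(-(\rho-\kappa\rho^2)d_a(u,v))$ *for $|\rho|\le1/\kappa$.*
- **(d)** *If $u,v\in\operatorname{co}\mathcal E$ and $\eta>0$, then*
$$\Delta_w(u)\le(1+\eta)\Delta_w(v)+\frac{\min\{D_w(u,v),D_w(v,u)\}}{2\eta\Delta}.$$

*Proof.* In case (G), $d_a(u,v)=(u(a)-v(a))^2/2$, and (a)–(c) are direct calculations.

In case (B), the ratio bound passes to mixtures. Part (a) follows from this bound, Pinsker's inequality and the convexity of KL. For (b) and (c) we use the elementary inequality
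$$x+e^{-x}-1\ge x^2/(2+|x|).$$
With $X=\ln(p_u/p_v)$, it gives $\mathbb E_uX^2\le\kappa\,d_a(u,v)$. Then (c) follows from $e^y\le1+y+y^2$ for $|y|\le1$.

Next let $\zeta(s)=s^2\ln s^2-s^2+1$, so that $d_a(u,g)=\mathbb E_g\zeta(\sqrt{p_u/p_g})$. With $x=\ln s^2$, we have $\zeta(s)=s^2(x+e^{-x}-1)$ and $\zeta'(s)=2sx$. Thus $\sqrt\zeta$ is $\sqrt\kappa$-Lipschitz on the range $|x|\le V$. The triangle inequality in $L^2(p_g)$ gives
$$\big|\sqrt{d_a(u,g)}-\sqrt{d_a(v,g)}\big|\le\sqrt\kappa\,\|\sqrt{p_u}-\sqrt{p_v}\|_2\le\sqrt{\kappa\,d_a(u,v)}.$$
Minkowski's inequality over the arms gives (b).

For (d), the two models share their best arm and its mean. On any other arm, $\Delta_a(v)\ge\Delta$, so
$$|u(a)-v(a)|\le\eta\Delta_a(v)+\frac{(u(a)-v(a))^2}{4\eta\Delta}.$$
Apply (a) and sum. ∎

**Proof of (2).** For each $g$ to be refuted, put weight $2/r^2$ on $a=a^*(g)$, where $r=g(a)-h(a)$. This satisfies its constraint by Lemma 5(a). For $\psi_1$ we have $r\ge\Delta_a(h)+x$, so the cost is at most $2/x$. For $c(h)$ we have $r\ge\Delta_a(h)+\Delta$, so the cost is at most $2/\Delta$. ∎

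**Finiteness of $c_2$.** If $\mathcal C(\mathcal E)$ is empty, no hypothesis is cheap. Otherwise $c(f)>0$ for all $f\in\mathcal E$. If $r=D_{\gamma(f)}(h,f)<1/\kappa$, rescaling $\gamma(f)$ and using Lemma 5(b,d) gives
$$c(h)\le\frac{(1+\epsilon/2)c(f)+r/(\epsilon\Delta)}{(1-\sqrt{\kappa r})^2}.$$
So every $\epsilon$-cheap $f$ has $r\ge r_0$, for some $r_0>0$ independent of $h$. The fixed allocation $\sum_{f\in\mathcal E}\gamma(f)/r_0$ is therefore feasible for every $h$. ∎

## C Upper bound proof

Fix the true hypothesis $f$ and a horizon $n$. Let $\pi_t$ be the conditional distribution of $a_t$ given the past, so that $R_n(f)=\mathbb E\sum_{t\le n}\Delta_{\pi_t}(f)$. We write $h_t,x_t,w_t$ for the values used in round $t$.

### C.1 Concentration inequalities

Within either phase, Ville's inequality and a union bound give
$$\mathbb P\big(\exists t,g:\ L_t(f)-L_t(g)\ge z\big)\le Ne^{-z}. \tag{6}$$

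**Lemma 6.** *Fix a phase and $\epsilon\in(0,1/2]$. There is a random variable $U\ge1$ with $\mathbb EU^2\le C\ln^2N$ such that, for every round $t$ of the phase,*
$$\sum_{s\le t}D_{\pi_s}(f,h_s^{\mathcal G})\le2\Big(\min_{g\in\mathcal G}L_t(g)-L_t(f)\Big)+CU, \tag{7}$$
$$(1-\epsilon)\sum_{s\le t}D_{\pi_s}(f,g)\le L_t(g)-L_t(f)+CU/\epsilon. \tag{8}$$
*The sums run within the phase, $\mathcal G$ is $\mathcal F$ or any equivalence class, and $g\in\mathcal F$ is arbitrary.*

*Proof.* Let $\theta\in(0,1/2]$ and $\rho=\theta/(2\kappa)$. By Lemma 5(a,c) and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the conditional mean of $(p_g/p_f)^\rho$ in round $s$ is at most $1-\rho(1-\theta)D_{\pi_s}(f,g)$. By convexity,
$$\exp\Big(\rho(1-\theta)\sum_{s<t}D_{\pi_s}(f,h_s^{\mathcal G})\Big)\sum_{g\in\mathcal G}e^{-\rho(L_t(g)-L_t(f))}$$
is a supermartingale if $\theta=1/2$ or $\mathcal G$ is a singleton.

Add these processes over $\mathcal F$ and the classes with $\theta=1/2$, and over the singletons with $\theta=\epsilon$. The sum starts at $3N$. Let $U$ be the logarithm of its supremum. Ville's inequality gives $\mathbb P(U>\ln(3N)+z)\le e^{-z}$. Take logarithms of the individual processes and bound the term $s=t$ by $\kappa$. ∎

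### C.2 Bounding the regret in Phase I

Define
$$\Gamma_n=\sup_{h\in\operatorname{co}\mathcal F,\ \Delta/4\le x\le1}\min\{\psi_1(h,x)+1/x,\ nx\}.$$
Then $\min\{\sqrt n,1/\Delta\}\le\Gamma_n\le c_1+4/\Delta$. For the first inequality, take $x=\max\{n^{-1/2},\Delta/4\}$.

**Lemma 7.** *For $n\le n_0$, we have $R_n(f)\le C\ln^2(Nn)\,\Gamma_n$.*

*Proof.* By (6), rounds with $f\notin\mathcal F_t$ contribute at most $2$ in expectation. Consider only the other rounds, in which $\mu^*(f)\le\mu^*(h_t)+2x_t$. Use Lemma 6 with $\epsilon=1/2$. By (7) and Lemma 5(b),
$$\mathrm{Est}:=\sum_{t\le n}D_{\pi_t}(h_t,f)\le CU.$$

*Greedy rounds.* Suppose the pulled arm has gap $r_t>0$. Then $r_t\le2x_t+h_t(\hat a)-f(\hat a)$.

Over the rounds with $h_t(\hat a)-f(\hat a)\ge r_t/2$, Lemma 5(a) gives $\sum r_t^2\le8\,\mathrm{Est}$. Their regret is at most
$$\min\{\sqrt{8n\,\mathrm{Est}},\ 8\,\mathrm{Est}/\Delta\}\le CU\Gamma_n.$$
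In the remaining rounds, $x_t>r_t/4\ge\Delta/4$. The Greedy condition then gives $tx_t\le\Gamma_n$, so their regret is at most $4\Gamma_n(1+\ln n)$.

*Crush rounds.* Here $\psi_1(h_t,x_t)+1/x_t\le\Gamma_n$ and $x_t>n^{-1/2}$. With $\delta_a=\Delta_a(h_t)+x_t$,
$$\Delta_a(f)\le2\delta_a+|h_t(a)-f(a)|\le3\delta_a+\frac{d_a(h_t,f)}{2x_t}.$$
Since $\sum_a w_{t,a}\delta_a=\psi_1(h_t,x_t)+2/x_t\le2\Gamma_n$, we obtain
$$\Delta_{\pi_t}(f)\le\Gamma_n\big(6/|w_t|+D_{\pi_t}(h_t,f)\big).$$
It remains to bound $\sum1/|w_t|$.

If $\mu^*(f)\ge\mu^*(h_t)+x_t$, the first term of $w_t$ ensures $D_{w_t}(h_t,f)\ge1$. If $\mu^*(f)\le\mu^*(h_t)-x_t$, the second term ensures it. These rounds contribute at most $\mathrm{Est}$ to the sum.

In all other Crush rounds, $y_t=\mu^*(\tilde f_t)-\mu^*(f)$ lies in $(x_t,3x_t)$. Group these rounds by the interval $((2/3)^{j+1},(2/3)^j]$ containing $y_t$. There are at most $1+C\ln n$ groups. Let $t'$ be the last round of a group, and let $g=\tilde f_{t'}$. For every $t$ in the group,
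$$\mu^*(g)\ge\mu^*(\tilde f_t)-y_t/3\ge\mu^*(h_t)+x_t.$$
Thus $g$ appears in the constraints of $w_1(h_t,x_t)$. By Lemma 5(b),
$$1/|w_t|\le D_{\pi_t}(h_t,g)\le2D_{\pi_t}(f,g)+2\kappa D_{\pi_t}(h_t,f).$$
Since $g\in\mathcal F_{t'}$, inequality (8) bounds the group's sum by $C(U+\ln(Nn))$. Sum over the groups and take expectations. ∎

**Lemma 8.** $\mathbb P(f\notin\hat{\mathcal E})\le CM^{-8}$.

*Proof.* By Lemma 7, (2) and Markov's inequality, $a^*(f)$ is pulled at most $n_0/2$ times with probability at most $2R_{n_0}(f)/(n_0\Delta)\le CM^{-8}$.

Otherwise $a^*(f)$ is the most pulled arm. An error then requires an inequivalent $g$ with the same best arm and no greater loss than $f$. Such a $g$ has $D_{T(n_0)}(f,g)\ge n_0\Lambda/2$. The supermartingale from Lemma 5(c), with $\rho=1/(2\kappa)$, bounds the probability that it exists by $Ne^{-n_0\Lambda/(8\kappa)}\le CM^{-8}$. ∎

### C.3 Bounding the regret in Phase II

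By (2), every Verify allocation satisfies
$$\Delta_w(h)\le2c(h)\le4N/\Delta,\qquad c(h)\le|w|\le5M^2. \tag{9}$$
It also satisfies
$$D_w(h,g)\ge1\quad\text{for all }g\notin\mathcal E. \tag{10}$$
Indeed, $\gamma(h)$ handles the competing hypotheses and $e_{a^\circ}/\Lambda$ handles the rest.

**Exploit rounds.** Exploiting a wrong arm requires $L_t(f)-L_t(\hat f)\ge\beta_t$. By (6), the expected regret is at most $\sum_{t>n_0}1/(t\ln^2t)\le C$.

**Verify rounds with a wrong class.** Fix a class $\mathcal E$ not containing $f$. By (9), (10) and Lemma 5(b), each of its Verify rounds has $D_{\pi_t}(f,h_t^{\mathcal E})\ge1/(5\kappa M^2)$. At the last such round up to $n$,
$$\min_{g\in\mathcal E}L_t(g)-L_t(f)\le9\ln M.$$
By (7), all wrong classes together have at most $CM^3(U+\ln M)$ Verify rounds.

Such a round occurs only if $f\notin\hat{\mathcal E}$ or the event in (6) occurs with $z=9\ln M$. This has probability at most $CM^{-8}$. By Cauchy–Schwarz, the expected number of these rounds is at most $C$.

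**Verify rounds with the right class.** Let $\mathcal T$ be the set of these rounds up to $n$. Define
$$S=\sum_{t\in\mathcal T}\frac1{|w_t|},\qquad Y=1+\sum_{t\in\mathcal T}\frac{c(h_t)}{|w_t|},\qquad \mathrm{Est}=\sum_{t\in\mathcal T}D_{\pi_t}(h_t,f).$$
By (7) and Lemma 5(b), $\mathrm{Est}\le CU$. Let $Y_t\le Y$ be the counter value used in round $t$.

*Step 1: the amount of verification.* At the last round of $\mathcal T$, if there is one, the Exploit test fails. Also $L_t(\hat f)\le L_t(f)$, because $\hat f$ and $f$ receive the same penalty. So some $g$ with $a^*(g)\ne a^*(f)$ has $L_t(g)-L_t(f)<\beta_n$. By (10) and Lemma 5(b), every $s\in\mathcal T$ satisfies
$$1/|w_s|\le(1+\epsilon)D_{\pi_s}(f,g)+(1+1/\epsilon)\kappa D_{\pi_s}(h_s,f).$$
Summing and using (8) gives $S\le(1+4\epsilon)\beta_n+CU/\epsilon$. Since $2\ln\ln n\le\epsilon\ln n+C/\epsilon$,
$$\mathbb ES\le(1+C\epsilon)\ln n+C\epsilon^{-1}\ln N. \tag{11}$$

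*Step 2: the price paid.* Choose $k\ge1$ with $\epsilon\le2^{-k}<2\epsilon$, and put $B=c_2(\epsilon)$. Then $\psi^{(j)}\le B$ for $j\le k$.

Consider $t\in\mathcal T$ with $t\ge2^k$. If $f$ is not $2^{-k}$-cheap, then $c(h_t)\le(1+2\epsilon)c(f)$. If it is, the $k$-th summand of (3) gives
$$c(h_t)\le\big(B/\epsilon+\sqrt{BY}\big)D_{w_t}(h_t,f).$$
Divide by $|w_t|$ and sum. By (9), rounds $t<2^k$ contribute at most $1/\epsilon$. Hence
$$Y\le1+1/\epsilon+(1+2\epsilon)c(f)S+\big(B/\epsilon+\sqrt{BY}\big)\mathrm{Est}.$$
Using $\sqrt{BY}\,\mathrm{Est}\le\epsilon Y/2+B\,\mathrm{Est}^2/(2\epsilon)$, we conclude that
$$Y\le(1+C\epsilon)c(f)S+C(1+BU^2)/\epsilon. \tag{12}$$

*Step 3: the cost of checking prices.* Under $h_t$, the $j$-th summand of (3) costs at most $c(h_t)\min\{2^{-j},\sqrt{\psi^{(j)}/Y_t}\}$. The counter starts at one and has increments at most one, so
$$\sum_{t\in\mathcal T}\frac{c(h_t)}{|w_t|\sqrt{Y_t}}\le3\sqrt Y.$$
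Use the first term of the minimum for $j>k$ and the second for $j\le k$. This gives
$$\sum_{t\in\mathcal T}\Delta_{\pi_t}(h_t)\le(1+2\epsilon)Y+3k\sqrt{BY}\le(1+3\epsilon)Y+Ck^2B/\epsilon. \tag{13}$$
Finally, Lemma 5(d) gives
$$\sum_{t\in\mathcal T}\Delta_{\pi_t}(f)\le(1+\epsilon)\sum_{t\in\mathcal T}\Delta_{\pi_t}(h_t)+\frac{\mathrm{Est}}{2\epsilon\Delta}. \tag{14}$$

### C.4 Proof of Theorem 1

By (11)–(14), Phase II contributes at most
$$(1+C\epsilon)c(f)\ln n+C\epsilon^{-1}\ln^2(N/\epsilon)\big(c_2(\epsilon)+c(f)+1/\Delta\big).$$
By Lemma 7, Phase I contributes at most $C\ln^2(M)\,(c_1+1/\Delta)$. This proves (4).

Lemma 10 below gives $\Gamma_n\le C(R_n^*+\sqrt n)$, which proves (5) for $n\le n_0$. For $n>n_0$, combine (9), (11) and (14) with $\epsilon=1/2$. Phase II then contributes at most $CM\ln(Nn)\le C\sqrt n\ln(Nn)$. Since $R_n^*$ is nondecreasing, (5) follows.

The last two claims follow from (4), because $c_2(\epsilon)$ is finite and the algorithm does not depend on $\epsilon$. ∎

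## D Lower bound

### D.1 Proof of Theorem 2

**Lemma 9.** *Fix a policy, a stopping time $\tau\le n$, and an event $A$ determined at time $\tau$. Let $D=D_{T(\tau)}(h,f)$. If $\mathbb P_h(A)\le\eta/8$ and $\mathbb P_f(A\cup\{D>1\})\ge\eta$, then $\mathbb E_hD\ge\eta/8$.*

*Proof.* Otherwise $\mathbb P_h(A\cup\{D>1\})\le\eta/4$. By the chain rule, $\mathbb E_hD$ is the KL divergence between the stopped histories. KL dominates squared Hellinger distance, so data processing gives $\mathbb E_hD\ge(\sqrt\eta-\sqrt\eta/2)^2=\eta/4$. This is a contradiction. ∎

**Lemma 10.** *Let $R>0$, and suppose a policy has $R_n(f)\le R$ for all $f$. If $0<x\le1$ and $nx\ge y:=4R+2/x$, then $\psi_1(h,x)\le16(y+2)$ for all $h\in\operatorname{co}\mathcal F$. Consequently, $\Gamma_n\le C(R_n^*+\sqrt n)$.*

*Proof.* Put $\delta_a=\Delta_a(h)+x\in[x,2]$. Stop at the first time $\tau$ with $\sum_{t\le\tau}\delta_{a_t}\ge y$. Then $\tau\le n$. If $\mu^*(f)\ge\mu^*(h)+x$, then
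$$\Delta_a(f)\ge\delta_a-|h(a)-f(a)|\ge\delta_a/2-d_a(h,f)/x.$$
On the event $D_{T(\tau)}(h,f)\le1$, the regret under $f$ is therefore at least $2R$. This event has $\mathbb P_f$-probability at most $1/2$. By Lemma 9 with $A=\emptyset$ and $\eta=1/2$, the allocation $16\,\mathbb E_hT(\tau)$ is feasible. Its cost is at most $16(y+2)$.

For the last claim, if $nx<y$, then $nx\le\max\{8R,2\sqrt n\}$. Otherwise $1/x\le\sqrt n$ and the first claim applies. Let $R$ decrease to $R_n^*$. ∎

Fix any $b>b^*(\epsilon/2)\ge0$, and write $\bar c=\max_f c(f)$.

**Bounding $c_1$.** By (2), $c_1\le8N/\Delta$, so we may assume $b\le8N/\Delta$. Take $n=\lceil C_0M^3\rceil$ and $R=2\bar c\ln n+b$. For a large enough constant $C_0$, Lemma 10 applies to every $x\in[\Delta/4,1]$. Hence
$$c_1\le C(b+\bar c\ln M+1/\Delta).$$

**Bounding $c_2$.** Fix $h\in\operatorname{co}\mathcal E$ with at least one $\epsilon$-cheap hypothesis. Let $c^\circ>0$ be the largest price among the cheap hypotheses. Set $\eta=\epsilon/24$, so that $c(h)>(1+24\eta)c^\circ$. Let $n$ be the smallest integer with
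$$\ell:=\ln n\ \ge\ \max\Big\{\frac1{c^\circ}\Big(\frac b\eta+\frac1{\eta^2\Delta}\Big),\ \frac{C_0}{\eta^2}\ln\frac M\eta\Big\},$$
where $C_0$ is large enough in terms of $\kappa$.

Take a policy with $R_n(g)\le(1+12\eta)c(g)\ell+b$ for all $g\in\mathcal F$. Set $y=(1+18\eta)c^\circ\ell$. Let $\tau$ be the first time at which $\Delta_{T(\tau)}(h)\ge y$, or $n$ if this does not happen by round $n$. Let $A=\{\Delta_{T(\tau)}(h)<y\}$.

*Under $h$, the policy rarely stays within the budget $y$.* On $A$, the definition of $c(h)$ gives some $g\in\mathcal C(\mathcal E)$ with $D_{T(n)}(h,g)\le y/c(h)$. Our constants satisfy $(1+\eta)y/c(h)\le(1-\eta)\ell$.

Apply Lemma 5(c) with $\rho=-\eta/\kappa$, Markov's inequality and a union bound. Except with $\mathbb P_h$-probability $\eta/16$, every $g$ satisfies
$$\ln\frac{d\mathbb P_h}{d\mathbb P_g}\le(1+\eta)D_{T(n)}(h,g)+\frac\kappa\eta\ln\frac{16N}\eta ,$$
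where the likelihood ratio is over $n$ rounds. A change of measure yields
$$\mathbb P_h(A)\le\frac\eta{16}+n^{1-\eta}\Big(\frac{16N}\eta\Big)^{\kappa/\eta}\sum_{g\in\mathcal C(\mathcal E)}\mathbb P_g(A).$$

On $A$, the best arm of $\mathcal E$ is pulled at least $n-y/\Delta$ times. It is suboptimal under every competing $g$. Thus $n\Delta\,\mathbb P_g(A)\le R_n(g)+y\le3\bar c\ell$, and (2) gives $\mathbb P_g(A)\le6M^2\ell/n$. By the choice of $\ell$,
$$\mathbb P_h(A)\le\eta/16+6M^3\ell e^{-\eta\ell}(16M/\eta)^{\kappa/\eta}\le\eta/8.$$

*Under a cheap $f$, exceeding the budget is too expensive.* Outside $A\cup\{D_{T(\tau)}(h,f)>1\}$, Lemma 5(d) gives
$$\Delta_{T(\tau)}(f)\ge\frac{y-1/(2\eta\Delta)}{1+\eta}\ge\frac{1+17\eta}{1+\eta}\,c^\circ\ell .$$
But $R_n(f)\le(1+13\eta)c^\circ\ell$. By Markov's inequality,
$$\mathbb P_f\big(A\cup\{D_{T(\tau)}(h,f)>1\}\big)\ge1-\frac{(1+\eta)(1+13\eta)}{1+17\eta}\ge\eta .$$

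Lemma 9 now applies to every cheap $f$ with the same stopping time. Therefore $(8/\eta)\,\mathbb E_hT(\tau)$ is feasible for $\psi_2(h,\epsilon)$, and
$$\psi_2(h,\epsilon)\le\frac{8(y+1)}\eta\le\frac{Cb}{\epsilon^2}+\frac C{\epsilon^3}\Big(\bar c\ln\frac M\epsilon+\frac1\Delta\Big).$$
Let $b$ decrease to $b^*(\epsilon/2)$. ∎

### D.2 Proof of Theorem 4

In Red-Blue Set Cover, we are given sets $S_i$ of red and blue elements. The goal is to cover all blue elements while covering as few red elements as possible. Let $s$ be the total number of sets and elements, and let $\mathrm{OPT}\ge1$ be the optimum. For every fixed $\delta>0$, approximating $\mathrm{OPT}$ within $2^{(\ln s)^{1-\delta}}$ is NP-hard [3, 7]; see also [4, Section 1.1].

**The class.** Set
$$z=100s,\quad x=z^{-4},\quad\theta=z^6,\quad Q=z^9,\quad\eta=z^{-10},\quad n=z^{12}.$$
The arms are $0$ and $1$, one *probe* for each red element, and $Q$ *tests* $(i,1),\dots,(i,Q)$ for each set $S_i$. Every hypothesis has best mean $1$, so we specify only the gaps.

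- Under $f_0$, arm $0$ has gap $0$, arm $1$ and all tests have gap $\eta$, and all probes have gap $1/2$.
- For each red $\rho$, the hypothesis $f_\rho$ modifies $f_0$. Probe $\rho$ has gap $1$, and the tests of sets containing $\rho$ have gap $x$.
- For each blue $\beta$ and $q\le Q$, the hypothesis $g_{\beta,q}$ modifies $f_0$. Arms $0$ and $1$ exchange gaps, and the tests $(i,q)$ with $\beta\in S_i$ have gap $1$.

The table size and $M$ are polynomial in $s$. All competing sets are empty, so $c\equiv0$ and $b^*(\epsilon)=\sup_mR_m^*$. We claim that
$$\mathrm{OPT}/4\le R_n^*\le b^*(\epsilon)\le C\,\mathrm{OPT}\ln s. \tag{15}$$

**A cover gives a policy.** Fix an optimal cover and let $k=\lceil96\ln(1/\eta)\rceil$. Examine the probes of its red elements, and then the tests of its sets, pulling each arm $k$ times. Stop at the first arm whose sample mean is below $1/4$. Guess that arm $1$ is best if the examination stops at such a test, and guess arm $0$ otherwise.

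At most $1/\eta$ arms are examined, and each has mean $0$ or at least $1/2$. All are classified correctly except with probability $\eta^{-1}e^{-k/32}\le\eta^2$. In that case the guess is right and no test of gap $x$ is pulled, so the regret is at most $k(\mathrm{OPT}+2)$. The exceptional event adds at most $k\eta$ in expectation.

Afterwards use only arms $0$ and $1$. Let $W$ be the log-likelihood ratio of these new samples in favor of the guess. Pull the guessed arm if $W\ge-2\ln(1/\eta)$, and the other arm otherwise.

After $t$ such samples, a Chernoff bound makes the probability of a wrong pull at most $\eta e^{-t\eta^2/8}$ if the guess is right. It is at most $\eta^{-1}e^{-t\eta^2/8}$ if the guess is wrong. The total expected regret of this stage is at most
$$\eta\cdot9\eta^{-2}\big(\eta+\eta^2\eta^{-1}\big)=18.$$
This proves the upper bound in (15).

**A policy gives a cover.** Suppose a policy has regret at most $R$ at horizon $n$ under every hypothesis. If $R>s$, any cover has at most $4R$ red elements, so assume $R\le s$.

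For a red $\rho$, let $A_\rho$ be the event that, by round $n$, tests of sets containing $\rho$ are pulled $\theta$ times before probe $\rho$ is ever pulled. Under $f_\rho$ this costs at least $\theta x=z^2$, so it has probability at most $1/z$.

Stop at the $\theta$-th such pull, just before the first pull of the probe, or at round $n$, whichever comes first. The KL divergence between $f_0$ and $f_\rho$ up to this time is at most $\theta x^2/2\le z^{-2}$. Pinsker's inequality gives $\mathbb P_{f_0}(A_\rho)\le2/z$.

For a blue $\beta$, let $A_\beta$ be the event that, by round $n$, tests of sets containing $\beta$ are pulled fewer than $s\theta$ times and arm $1$ is pulled at most $n/2$ times. Under each $g_{\beta,q}$ this costs at least $n\eta/2=z^2/2$, so it has probability at most $1/z$.

Stop at the $s\theta$-th such test pull or at round $n$. For some $q$, the expected number of these pulls with index $q$ under $f_0$ is at most $s\theta/Q$. The stopped KL divergence between $f_0$ and $g_{\beta,q}$ is at most $(s\theta/Q+n\eta^2)/2\le z^{-2}$. Hence $\mathbb P_{f_0}(A_\beta)\le2/z$.

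Under $f_0$, Markov's inequality shows that arm $1$ is pulled more than $n/2$ times with probability at most $1/z$. It also shows that probes are pulled more than $4R$ times with probability at most $1/2$. So, with probability at least $1/2-(2s+1)/z>0.4$, none of the events above occurs.

On that outcome, select the sets whose tests were pulled at least $\theta$ times in total. They cover every blue element, because no $A_\beta$ occurs. Each of their red elements was probed, because no $A_\rho$ occurs. Thus they cover at most $4R$ red elements, which proves (15).

Since $\ln M=O(\ln s)$, for large $s$ we have
$$C\ln s\cdot2^{(\ln M)^{1-\delta}}\le2^{(\ln s)^{1-\delta/2}}.$$
Part 1 now follows from (15). For part 2, simulate the learner on $f_0$ for $n$ rounds and extract the cover above, using all the sets if the extraction fails. A constant number of repetitions gives a randomized polynomial-time approximation within this factor, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
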